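\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\RK}{\mathcal{RK}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\blkdiag}{\operatorname{blkdiag}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{Divide and conquer for functions of symmetric matrices:\\ spectral adaptivity and sharp dependence on the depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The divide-and-conquer method of Cortinovis, Kressner, and Massei approximates $f(A)$ by $L$ levels of low-rank Krylov updates. For symmetric $A$, its error is known to be at most $4L$ times the error of best rational approximation of $f$ on an interval containing the spectrum. We improve both the constant and the set. The optimal constant is $2L+2$, for every choice of poles. If the updates start from the generators of a hierarchically semiseparable (HSS) representation and $f$ is twice continuously differentiable, the error is bounded through the approximation of divided differences of $f$ on the eigenvalues of $A$ alone. This gives exponential convergence for the sign function with Zolotarev poles, provided that the jump is smoothed or avoided by the points at which $f$ is evaluated. For the same starting blocks, positive definite $A$, and Stieltjes functions, the relative error is at most $4\sqrt L\,\eta+24L\eta^2$, where $\eta$ is a relative approximation error for resolvents on the eigenvalues of $A$. Both terms are needed.
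\end{abstract}

\section{Introduction}

When the off-diagonal blocks of $A\in\R^{n\times n}$ have low rank on every level of a recursive bisection, a matrix function $f(A)$ can often be approximated in nearly linear time. Banded matrices and hierarchically semiseparable (HSS) matrices are the main examples. The divide-and-conquer (D\&C) method of Cortinovis, Kressner, and Massei~\cite{CKM} evaluates $f$ recursively on the two diagonal blocks and restores their coupling with the Krylov updates of~\cite{BKS,BCKS}. Suppose that $A$ is symmetric, that $f$ is analytic on an interval $\E$ containing the set $\sigma(A)$ of eigenvalues, and that every update uses $m$ poles, the finite ones being the zeros of a polynomial $q$. The main convergence theorem of~\cite[Section 3.5]{CKM} states that the output $F_A$ of a recursion of depth $L$ satisfies
\begin{equation}\label{eq:old}
\|f(A)-F_A\|_2\le 4L\min_{r\in\Pi_m/q}\|f-r\|_{\E}.
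\end{equation}
Here $\Pi_m$ denotes the polynomials of degree at most $m$ and $\|\cdot\|_\E$ the supremum norm on $\E$. Casulli, Kressner, and Robol~\cite{CKR} have since used the nested bases of the HSS format to design a faster algorithm. Their analysis starts from the same estimate on an interval~\cite[Theorem 4.5]{BCKS}, and we know of no improvement of~\eqref{eq:old}.

The bound~\eqref{eq:old} ignores outliers and gaps in the spectrum, although adaptation to outliers is one of the reasons given in~\cite{CKM} for using Krylov subspaces. It predicts no convergence for the sign function of an indefinite matrix, which is treated successfully in the experiments of~\cite{CKM,CKR}. It also leaves open whether the errors of the $L$ levels really add up.

In this work we address these points without changing the algorithm. The matrix $A$ is always symmetric and arithmetic is exact. Several results need \emph{HSS starting blocks}, meaning that the Krylov subspaces start from nested HSS generators as in~\cite[Section 3.4]{CKM}.
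\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, contains~\eqref{eq:old} with $2L+2$ in place of $4L$. For HSS starting blocks and $f\in C^2(\E)$, it also bounds the error through rational approximation, on $\sigma(A)$ only, of the first two divided differences of $f$.
\item For polynomial Krylov subspaces, $f$ analytic on $\E$, and any starting blocks, the geometric rate of convergence at fixed HSS rank and block width is at least as good as that of best approximation on any finite union of intervals containing $\sigma(A)$ (Corollary~\ref{cor:rate}). For HSS starting blocks and Zolotarev poles, the method converges exponentially for the sign function if the jump is smoothed or avoided by the evaluation points (Corollary~\ref{cor:sign}).
\item For HSS starting blocks and Stieltjes functions of positive definite matrices, the relative error is at most $4\sqrt L\,\eta+24L\eta^2$, where $\eta$ measures the approximation of resolvents on $\sigma(A)$ (Theorem~\ref{thm:sqrt}). If $q$ keeps its sign on the negative axis, then $\E$ in~\eqref{eq:old} can be replaced by $\sigma(A)$ at the cost of one degree and of a factor depending on the HSS rank and the condition number (Corollary~\ref{cor:inst}).
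\item The constant $2L+2$ is optimal for all $L$, $m$, and poles, and the bound of Theorem~\ref{thm:sqrt} is attained up to an absolute constant for all $L$ and $m$ (Theorems~\ref{thm:low1} and~\ref{thm:low2}).
\end{itemize}
The observation behind the HSS results is that the Krylov subspaces built from the diagonal blocks on one level form, taken together, a block Krylov subspace of $A$ itself.

Bounds that depend on the fine structure of the spectrum are known for the action $f(A)b$. They have been derived from contour integrals in~\cite{CGMM} and, for block methods, in~\cite{XC}; see also the error formulas in~\cite{MR}. Near optimality of the Lanczos method is studied in~\cite{ACGMM} and proved for Stieltjes functions in~\cite{Schweitzer,CP}, which are the models for Corollary~\ref{cor:inst}. These results do not cover $f(A)-F_A$, which involves submatrices whose eigenvalues may lie in the gaps of $\sigma(A)$.

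Section~\ref{sec:updates} treats a single update and Section~\ref{sec:dc} proves the main theorem. Section~\ref{sec:gaps} applies it to spectra with gaps. Stieltjes functions are the subject of Section~\ref{sec:stieltjes}, and the lower bounds are in Section~\ref{sec:lower}.

\section{Low-rank updates and approximation on the spectrum}\label{sec:updates}

Throughout, $\E$ is a compact interval of length $2w$, $m\ge1$, and $q\in\Pi_m$ is a real polynomial without zeros in $\E$. The case $q=1$ corresponds to polynomial Krylov subspaces. For a symmetric matrix $M$ with $\sigma(M)\subset\E$ and a subspace $\B$ we set
\[
\RK(M,\B):=\operatorname{span}\{r(M)b:\ r\in\Pi_{m-1}/q,\ b\in\B\}.
\]
A matrix in the second argument stands for its range. If $W$ is an orthonormal basis of a subspace $\K$, we write
\[
f(M|\K):=Wf(W^TMW)W^T,\qquad \delta(f,M,\K):=f(M)-f(M|\K).
\]
The eigenvalues of $W^TMW$ are the \emph{Ritz values} of $M$ on $\K$; they lie in $\E$. For symmetric $M,N$ with $\ran(M-N)\subset\B$, the method of~\cite{BKS,BCKS} approximates $f(M)-f(N)$ by $f(M|\K)-f(N|\K)$, where $\K=\RK(N,\B)$. Its error is $\delta(f,M,\K)-\delta(f,N,\K)$.

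\subsection{Invariance of the Krylov subspace}

We begin with a variant of the exactness property in~\cite[Theorem 3.3]{BCKS}.

\begin{lemma}\label{lem:inv}
Let $M,N$ be symmetric with spectra in $\E$ and $\ran(M-N)\subset\B$. Let $P$ be the orthogonal projector onto $\K=\RK(N,\B)$ and $Q=I-P$. Then
\begin{enumerate}
\item[(i)] $s(M)c=s(N)c$ for all $c\perp\K$ and $s\in\Pi_m/q$;
\item[(ii)] $\K=\RK(M,\B)$;
\item[(iii)] $\rank(PMQ)=\rank(PNQ)\le\dim\B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c\perp\K$ and $y=q(N)^{-1}c$. For $j<m$ we have $N^jy\perp\B$, hence $(M-N)N^jy=0$. By induction $M^jy=N^jy$ for $j\le m$. In particular $q(M)y=c$, and (i) follows. Consequently $r(M)c=r(N)c\perp\B$ for $r\in\Pi_{m-1}/q$, so that $\RK(M,\B)\subset\K$. Exchanging $M$ and $N$ gives (ii).

Now let $s(x)=x^m/q(x)$. For $c\perp\K$, we have $Mc\perp\K$ if and only if $s(M)c\perp\B$, and likewise for $N$. By (i) these are the same $\dim\B$ linear conditions on $c$, which proves (iii).
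\end{proof}

\subsection{Convergence of a single update}

For a finite set $\Sigma\subset\E$ let $e(g,\Sigma):=\min_{r\in\Pi_{m-1}/q}\|g-r\|_\Sigma$. For $h\in C^2(\E)$ we define
\[
\varepsilon_1(h,\Sigma):=\sup_{x\in\E}e\big(h[x,\cdot\,],\Sigma\big),\qquad
\varepsilon_2(h,\Sigma):=\sup_{x,y\in\E}e\big(h[x,y,\cdot\,],\Sigma\big),
\]
where square brackets denote divided differences. The approximant may depend on $x$ and $y$, and it has to be accurate only on $\Sigma$. If $h\in\Pi_m/q$, then $h[x,\cdot\,]$ and $h[x,y,\cdot\,]$ belong to $\Pi_{m-1}/q$, so both quantities vanish.

\begin{theorem}\label{thm:update}
In the setting of Lemma~\ref{lem:inv}, let $b=\rank(PMQ)$ and $h\in C^2(\E)$. Then
\[
\|\delta(h,M,\K)-\delta(h,N,\K)\|_F\le 2\|M-N\|_F\Big(\varepsilon_1(h,\sigma(M))+\sqrt b\,w\,\varepsilon_2(h,\sigma(M))\Big).
\]
\end{theorem}

\begin{proof}
Set $R=M-N$. For real $z\notin\E$ and $T\in\{M,N\}$ let
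\[
G_T=(zI-T)^{-1},\qquad \widehat G_T=W(zI-W^TTW)^{-1}W^T,\qquad C_T=PTQ,
\]
and $Z_T=I-\widehat G_T(zI-T)=Q+\widehat G_TC_T$. Since $G_MRG_N=G_NRG_M$ and $G_MZ_M^T=G_M-\widehat G_M$,
\[
Z_NG_MRG_N=G_MRG_N-\widehat G_NRG_M,\qquad
\widehat G_NRG_MZ_M^T=\widehat G_NRG_M-\widehat G_NR\widehat G_M.
\]
Adding these relations and using the resolvent identity gives
\begin{equation}\label{eq:res}
(G_M-\widehat G_M)-(G_N-\widehat G_N)=(Q+\widehat G_NC_N)G_MRG_N+\widehat G_NRG_M(Q+C_M^T\widehat G_M).
\end{equation}
Let $(x_i,u_i)$ be orthonormal eigenpairs of $N$. Let $(y_j,v_j)$ and $(y'_l,v'_l)$ be orthonormal Ritz pairs on $\K$ of $N$ and $M$, respectively. We claim that
\begin{equation}\label{eq:four}
\begin{split}
\delta(h,M,\K)-\delta(h,N,\K)={}&\sum_i Q\,h[x_i,M]Ru_iu_i^T+\sum_{i,j}v_j\big(v_j^TC_N\,h[x_i,y_j,M]Ru_i\big)u_i^T\\
&+\sum_j v_jv_j^TR\,h[y_j,M]Q+\sum_{j,l}v_j\big(v_j^TR\,h[y_j,y_l',M]C_M^Tv'_l\big)v_l'^{\,T}.
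\end{split}
\end{equation}
For $h(x)=(z-x)^{-1}$, divided differences are products of values of $h$, so~\eqref{eq:four} is~\eqref{eq:res}. Expanding in powers of $1/z$ proves~\eqref{eq:four} for polynomials, and these are dense in $C^2(\E)$.

Lemma~\ref{lem:inv}(ii) gives $Q\,r(M)R=0$ for all $r\in\Pi_{m-1}/q$. Therefore
\[
\|Q\,g(M)Ru\|_2\le e(g,\sigma(M))\,\|Ru\|_2
\]
for every function $g$ and vector $u$. The first sum in~\eqref{eq:four} thus has Frobenius norm at most $\varepsilon_1\|R\|_F$. In the second sum we use $C_N=C_NQ$ to bound the coefficient of $v_ju_i^T$ by $\varepsilon_2\|C_N^Tv_j\|_2\|Ru_i\|_2$, so its Frobenius norm is at most $\varepsilon_2\|C_N\|_F\|R\|_F$. The transposes of the last two sums are estimated in the same way. Finally, $C_M$ and $C_N$ have rank $b$, and their spectral norms are at most $w$ because they do not change when $M$ and $N$ are shifted by the midpoint of $\E$.
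\end{proof}

Expansions in eigenvectors with divided differences as coefficients, and their estimation in the Frobenius norm, are standard for multiple operator integrals~\cite{ST}. What matters in~\eqref{eq:four} is that every term has a function of $M$ between $Q$ and $R$. No approximation is then required on $\sigma(N)$ or on the Ritz values.

\section{Divide-and-conquer and approximation on the spectrum}\label{sec:dc}

\subsection{The algorithm for symmetric matrices}

Let $A$ be symmetric with $\sigma(A)\subset\E$. We fix a perfect binary tree of depth $L\ge1$ whose nodes are index sets. The root, on level $0$, is $\{1,\dots,n\}$, and every non-leaf node $\tau$ is the disjoint union of its children $\alpha,\beta$. We write $\tau^c$ for the complement of $\tau$ and
\[
A_\tau=A(\tau,\tau),\qquad D_\tau=\blkdiag(A_\alpha,A_\beta),\qquad A_\tau-D_\tau=B_\tau J_\tau B_\tau^T .
\]
We call $B_\tau$ the \emph{starting block}. We let $k\ge1$ be such that every $A(\tau,\tau^c)$ has rank at most $k$ and every $B_\tau$ has at most $2k$ columns.

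The algorithm of~\cite{CKM} evaluates $f(A_\tau)$ exactly on the leaves. At any other node it adds $f(A_\tau|\mathcal U_\tau)-f(D_\tau|\mathcal U_\tau)$, with $\mathcal U_\tau=\RK(D_\tau,B_\tau)$, to the block diagonal matrix returned by the children. Let $A_\ell$ be the block diagonal matrix formed by the $A_\tau$ on level $\ell$, so that $A_0=A$. Let $\K_\ell$ be the direct sum of the $\mathcal U_\tau$ on level $\ell-1$. The output is
\begin{equation}\label{eq:F}
F_A(f)=f(A_L)+\sum_{\ell=1}^L\big(f(A_{\ell-1}|\K_\ell)-f(A_\ell|\K_\ell)\big).
\end{equation}
It depends linearly on the values of $f$ on a finite set $\Theta\subset\E$, which consists of $\sigma(A_L)$ and the Ritz values occurring in~\eqref{eq:F}. As in the proof of~\eqref{eq:old} in~\cite{CKM}, the error splits into the errors of the updates:
\begin{equation}\label{eq:split}
f(A)-F_A(f)=\sum_{\ell=0}^{L-1}\ \bigoplus_{\tau\text{ on level }\ell}E_\tau(f),\qquad
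E_\tau(f):=\delta(f,A_\tau,\mathcal U_\tau)-\delta(f,D_\tau,\mathcal U_\tau).
\end{equation}

\subsection{Starting blocks for HSS matrices}

\begin{definition}
We speak of \emph{HSS starting blocks} if every node $\tau$ other than the root has a generator $U_\tau$ with at most $k$ columns such that, for the children $\alpha,\beta$ of any node $\tau$,
\[
A(\alpha,\beta)=U_\alpha S_{\alpha\beta}U_\beta^T\ \text{ for some }S_{\alpha\beta},\qquad B_\tau=\blkdiag(U_\alpha,U_\beta),
\]
and $\ran U_\tau\subset\ran B_\tau$ unless $\tau$ is the root.
\end{definition}

Following the path from $\tau$ to the root shows that
\begin{equation}\label{eq:row}
\ran A(\tau,\tau^c)\subset\ran U_\tau .
\end{equation}
Conversely, bases of the ranges of the blocks $A(\tau,\tau^c)$ are such generators. HSS starting blocks are therefore available for every symmetric matrix. For a banded matrix and nodes made of consecutive indices, one can take $k$ to be twice the bandwidth.

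Let $\B_\ell$ be the direct sum of the ranges of the $U_\tau$ on level $\ell$. Then $\B_1\subset\dots\subset\B_L$, and $\ran(A-A_\ell)\subset\B_\ell$ by~\eqref{eq:row}. Lemma~\ref{lem:inv}(ii) gives
\begin{equation}\label{eq:nested}
\K_\ell=\bigoplus_{\tau\text{ on level }\ell}\RK(A_\tau,U_\tau)=\RK(A_\ell,\B_\ell)=\RK(A,\B_\ell),\qquad \K_1\subset\dots\subset\K_L .
\end{equation}
Block diagonal Krylov bases that are nested across the levels are also the basis of the algorithm in~\cite{CKR}. Here they serve to sharpen the error analysis.

\subsection{The main convergence result}

\begin{theorem}\label{thm:main}
Let $A$ be symmetric with $\sigma(A)\subset\E$ and let $f:\E\to\R$ be bounded. For every $h\in C^2(\E)$,
\begin{equation}\label{eq:main}
\|f(A)-F_A(f)\|_2\le(2L+2)\,\|f-h\|_{\sigma(A)\cup\Theta}+L\big(7\sqrt k\,w\,\varepsilon_1+9k\,w^2\varepsilon_2\big),
\end{equation}
where one can take
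\begin{enumerate}
\item[(a)] $\varepsilon_i=\max_\tau\varepsilon_i(h,\sigma(A_\tau))$ for arbitrary starting blocks;
\item[(b)] $\varepsilon_i=\varepsilon_i(h,\sigma(A))$ for HSS starting blocks.
\end{enumerate}
In particular, for arbitrary starting blocks,
\begin{equation}\label{eq:2L}
\|f(A)-F_A(f)\|_2\le(2L+2)\min_{r\in\Pi_m/q}\|f-r\|_\E .
\end{equation}
\end{theorem}

\begin{proof}
Let $g=f-h$. By~\eqref{eq:F}, $g(A)-F_A(g)$ is a sum of $2L+2$ matrices, each of norm at most $\|g\|_{\sigma(A)\cup\Theta}$. By linearity and~\eqref{eq:split}, it remains to show that
\begin{equation}\label{eq:node}
\|E_\tau(h)\|_F\le7\sqrt k\,w\,\varepsilon_1+9k\,w^2\varepsilon_2
\end{equation}
for every non-leaf node $\tau$. We use that every off-diagonal block of $A$ has spectral norm at most $w$.

In case (a), apply Theorem~\ref{thm:update} to $M=A_\tau$ and $N=D_\tau$. Since $\|M-N\|_F\le\sqrt{2k}\,w$ and $b\le2k$, this gives~\eqref{eq:node}.

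In case (b), we compare both $A_\tau$ and $D_\tau$ with the whole matrix $A$. With the indices in $\tau$ ordered first, let
\[
N_1=\blkdiag\big(A_\tau,A(\tau^c,\tau^c)\big),\quad N_2=\blkdiag\big(D_\tau,A(\tau^c,\tau^c)\big),\quad \B=\ran B_\tau\oplus\R^{\tau^c}.
\]
The spectra of $N_1,N_2$ lie in $\E$. By~\eqref{eq:row} for the children of $\tau$, the ranges of $A-N_1$ and $A-N_2$ lie in $\B$. Lemma~\ref{lem:inv}(ii) shows that $A$, $N_1$, and $N_2$ generate from $\B$ the same subspace $\K=\mathcal U_\tau\oplus\R^{\tau^c}$. As $\K$ contains $\R^{\tau^c}$,
\[
\blkdiag(E_\tau(h),0)=\big(\delta(h,A,\K)-\delta(h,N_2,\K)\big)-\big(\delta(h,A,\K)-\delta(h,N_1,\K)\big).
\]
Although $\B$ is large, the rank $b$ of $PAQ$ is small. Indeed, $b=\rank(PN_2Q)$, and $PN_2Q$ vanishes outside its $(\tau,\tau)$ block. That block has rank at most $2k$ by Lemma~\ref{lem:inv}(iii) applied to $D_\tau$ and $B_\tau$.

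The matrices $A-N_1$ and $A-N_2$ consist of two and three block rows, respectively, each of rank at most $k$ and norm at most $w$. Two applications of Theorem~\ref{thm:update} with $M=A$ now yield
\[
\|E_\tau(h)\|_F\le2(\sqrt2+\sqrt3)\sqrt k\,w\big(\varepsilon_1+\sqrt{2k}\,w\,\varepsilon_2\big),
\]
which implies~\eqref{eq:node}. Finally,~\eqref{eq:2L} is the case $h\in\Pi_m/q$, for which $\varepsilon_1=\varepsilon_2=0$.
\end{proof}

For $f\in C^2(\E)$, the choice $h=f$ in (b) leaves only approximation problems on $\sigma(A)$. Some dependence on the values of $f$ outside $\sigma(A)$ is unavoidable; see Remark~\ref{rmk:nec}.

\section{Convergence for spectra with gaps}\label{sec:gaps}

\subsection{Polynomial Krylov subspaces}

The next result makes no assumption on the form of the starting blocks.

\begin{corollary}\label{cor:rate}
Let $S$ be a finite union of nondegenerate compact intervals with convex hull $\E$, let $f$ be analytic on $\E$, and let $q=1$. For every
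\[
\gamma>\gamma_S:=\limsup_{m\to\infty}\Big(\min_{p\in\Pi_m}\|f-p\|_S\Big)^{1/m}
\]
there is a constant $C$, depending only on $f,S,\gamma,k$, such that
\[
\|f(A)-F_A(f)\|_2\le CL\gamma^m
\]
for all $m$, $L$, and symmetric $A$ with $\sigma(A)\subset S$. For HSS starting blocks, $C$ can be taken proportional to $k$.
\end{corollary}

\begin{proof}
Since $f$ is analytic, $\gamma_S<1$ and we may assume $\gamma<1$. Let $G$ be the Green function of the complement of $S$ with pole at infinity, extended by zero on $S$. Fix $\gamma'\in(\gamma_S,\gamma)$ and set $\Omega=\{e^{-G}>\gamma_S\}$ and $K=\{e^{-G}\ge\gamma'\}$. The Bernstein--Walsh theorem~\cite[Chapter IV]{Walsh} states that $f|_S$ has a holomorphic extension $\tilde f$ to $\Omega$, and that every $\psi$ holomorphic on $\Omega$ satisfies $\min_{p\in\Pi_i}\|\psi-p\|_S\le C'\gamma^i\|\psi\|_K$, with $C'$ independent of $\psi$ and $i$.

The function $G$ is concave on each gap of $S$, so every component of $\Omega\cap\E$ contains an interval of $S$. Hence $\tilde f=f$ on $\Omega\cap\E$. It follows that $\phi(x,z)=(\tilde f(z)-f(x))/(z-x)$ is smooth on $\E\times\Omega$ and holomorphic in $z$. For $z\in S$, its $j$th divided difference in $x$ equals $f[x_0,\dots,x_j,z]$. Since $\partial_x^j\phi$ is bounded on $\E\times K$, there are constants $C_j$ with
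\begin{equation}\label{eq:BW}
\min_{p\in\Pi_i}\|f[x_0,\dots,x_j,\cdot\,]-p\|_S\le C_j\gamma^i\qquad\text{for all } i\ge0,\ x_0,\dots,x_j\in\E .
\end{equation}
For HSS starting blocks, Theorem~\ref{thm:main}(b) with $h=f$ completes the proof.

For arbitrary starting blocks, we first note that $A_\tau$ has at most $k$ eigenvalues in a gap $(c-\rho,c+\rho)$ of $S$. Otherwise the corresponding eigenvectors would span a unit vector $v$ with $A(\tau^c,\tau)v=0$. Its extension by zero would satisfy $\|(A-cI)v\|_2<\rho$, contradicting $\sigma(A)\subset S$.

Thus, if $S$ has $g$ gaps, $A_\tau$ has $d\le gk$ distinct eigenvalues $\theta_1,\dots,\theta_d$ outside $S$. For $\psi=f[x,\cdot\,]$ or $\psi=f[x,y,\cdot\,]$, Newton's formula reads
\[
\psi(z)=p_0(z)+\psi[\theta_1,\dots,\theta_d,z]\prod_{i=1}^d(z-\theta_i),\qquad \deg p_0<d.
\]
For $m>gk$, replace the divided difference by its approximant from $\Pi_{m-1-d}$ given by~\eqref{eq:BW}. The resulting polynomial is in $\Pi_{m-1}$, equals $\psi$ at the $\theta_i$, and has error $O(\gamma^m)$ on $S$, uniformly in $x,y,\theta_i$. Theorem~\ref{thm:main}(a) gives the claim. The values $m\le gk$ are covered by~\eqref{eq:2L} after enlarging $C$.
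\end{proof}

For example, let $S=[-1,-a]\cup[a,1]$ and let $f(x)=(1+e^{\pi x/\nu})^{-1}$, $\nu>0$, be a Fermi--Dirac function. The rate given by~\eqref{eq:old} is $\sqrt{1+\nu^2}-\nu$, which tends to $1$ as $\nu\to0$. The poles of $f$ lie on the imaginary axis, where $G\ge G(0)$. Hence $\gamma_S\le e^{-G(0)}=\sqrt{(1-a)/(1+a)}$ for every $\nu$.

\subsection{The sign function with Zolotarev poles}

Let $0<a<1$ and let $m$ be even. By Zolotarev's theorem and the estimates in~\cite[Section 3]{BT}, there are points $b_i\in[a,1]$ such that
\begin{equation}\label{eq:zol}
\Phi(z):=\prod_{i=1}^{m/2}\frac{b_i-z}{b_i+z}\quad\text{satisfies}\quad\|\Phi\|_{[a,1]}\le2\omega_m,\qquad\omega_m:=\exp\Big(-\frac{\pi^2m}{4\log(4/a)}\Big).
\end{equation}
We take $q(z)=\prod_i(b_i-z)^2+\prod_i(b_i+z)^2$, the denominator of Zolotarev's approximation $(1-\Phi^2)/(1+\Phi^2)$ of the sign function.

\begin{corollary}\label{cor:sign}
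Let $A$ be symmetric with $\sigma(A)\subset[-1,-a]\cup[a,1]$, and use HSS starting blocks and the poles just described. Let $0<d\le a/(4m)$, and let $h$ be a $C^2$ function with $|h|\le1$ and $|h'|\le2/d$ that equals $\operatorname{sign}$ outside $(-d,d)$. Then
\[
\|\operatorname{sign}(A)-F_A(h)\|_2\le190\,kL\,d^{-2}\,\omega_m .
\]
If $\Theta\cap(-d,d)=\emptyset$, the same bound holds for $F_A(\operatorname{sign})$.
\end{corollary}

\begin{proof}
Take $\E=[-1,1]$. The function $s=2\Phi/(1+\Phi^2)$ is even, belongs to $\Pi_m/q$, and satisfies $|s|\le4\omega_m$ on $\sigma(A)$. On the line $\re z=2d$, each factor of $\Phi$ has modulus between $1-4d/a$ and $1$. So $1/2\le|\Phi|\le1$ and $|1/s|\le5/4$ there. Let $\Gamma$ be the oriented boundary of $\{|\re z|>2d\}$. We have shown that $|s(\lambda)/s(z)|\le5\omega_m$ for $\lambda\in\sigma(A)$ and $z\in\Gamma$.

For $x\in\E$, the function $h[x,\cdot\,]$ extends holomorphically to the half-planes $\pm\re z>d$ as $\phi(x,z)=(\pm1-h(x))/(z-x)$, which is zero if $\pm x\ge d$. For $\pm\re z\ge2d$,
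\[
|\phi(x,z)|\le\frac{2}{|z\mp d|},\qquad|\partial_x\phi(x,z)|\le\frac{4/d}{|z\mp d|}.
\]
Let $\psi$ be the extension of $h[x,\cdot\,]$ or of $h[x,y,\cdot\,]$. Then $|\psi(z)|\le c/|z\mp d|$ with $c=2$ or $c=4/d$, respectively. The function
\[
r(\lambda)=\frac1{2\pi i}\int_\Gamma\Big(1-\frac{s(\lambda)}{s(z)}\Big)\frac{\psi(z)}{z-\lambda}\,dz
\]
belongs to $\Pi_{m-1}/q$. For $\lambda\in\sigma(A)$ and $z=\pm2d+it$ we have $|z-\lambda|^2\ge d^2+t^2$, so Cauchy's formula gives
\[
|\psi(\lambda)-r(\lambda)|\le\frac{5\omega_m}{2\pi}\cdot2\int_\R\frac{c\,dt}{d^2+t^2}=\frac{5c\,\omega_m}{d}.
\]
Thus $\varepsilon_1\le10\omega_m/d$ and $\varepsilon_2\le20\omega_m/d^2$. Since $h(A)=\operatorname{sign}(A)$ and $d\le1/8$, Theorem~\ref{thm:main}(b) gives the bound. If $\Theta$ avoids $(-d,d)$, then $F_A(\operatorname{sign})=F_A(h)$.
\end{proof}

An admissible choice on $[-d,d]$ is $h(x)=(15u-10u^3+3u^5)/8$ with $u=x/d$. The condition on $\Theta$ can be checked during the computation.

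\section{Divide-and-conquer for Stieltjes functions}\label{sec:stieltjes}

In this section $A$ is positive definite, $\E=[\lambda_{\min},\lambda_{\max}]$ is its spectral interval, and
\begin{equation}\label{eq:stj}
f(x)=\int_0^\infty\frac{d\mu(t)}{x+t},\qquad\mu\ge0,\quad\int_0^\infty\frac{d\mu(t)}{1+t}<\infty .
\end{equation}
This includes $x^{-p}$ for $0<p\le1$.

\subsection{Best approximation on the spectrum}

The following result applies to polynomial and to extended Krylov subspaces.

\begin{corollary}\label{cor:inst}
Let $A$ be positive definite with condition number $\kappa$, let $f$ be as in~\eqref{eq:stj}, and use HSS starting blocks. If $q$ does not change sign on $(-\infty,0]$, then
\[
\|f(A)-F_A(f)\|_2\le\tfrac94\,kL(\kappa^2-1)\min_{r\in\Pi_{m-1}/q}\|f-r\|_{\sigma(A)}.
\]
\end{corollary}

\begin{proof}
If $\sigma(A)$ has at most $m$ points, then $e(g,\sigma(A))=0$ for all $g$. Otherwise the alternation theorem for the Haar space $\Pi_{m-1}/q$ gives
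\[
e(g,\sigma(A))=\max_{\lambda_0<\dots<\lambda_m\text{ in }\sigma(A)}\frac{|(qg)[\lambda_0,\dots,\lambda_m]|}{\sum_i|q(\lambda_i)|\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}} .
\]
If $g$ has the form~\eqref{eq:stj} with measure $\nu$, the numerator equals $\int|q(-t)|\prod_i(\lambda_i+t)^{-1}d\nu(t)$, because $(q(x)-q(-t))/(x+t)$ has degree less than $m$ in $x$. It therefore increases with $\nu$. The functions $-f[x,\cdot\,]$ and $f[x,y,\cdot\,]$ have this form, with measures bounded by $\mu/\lambda_{\min}$ and $\mu/\lambda_{\min}^2$. Hence $\varepsilon_i(f,\sigma(A))\le\lambda_{\min}^{-i}\,e(f,\sigma(A))$. Now apply Theorem~\ref{thm:main}(b) with $h=f$ and $w/\lambda_{\min}=(\kappa-1)/2$.
\end{proof}

\subsection{Square-root dependence on the depth}

The next bound involves neither $k$ nor $\kappa$ in its constants. For $t\ge0$ let
\[
\eta(t):=\min_{r\in\Pi_{m-1}/q}\ \max_{\lambda\in\sigma(A)}|1-(\lambda+t)r(\lambda)|
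\]
be the best relative approximation error for $(x+t)^{-1}$ on the spectrum. For $q=1$, Chebyshev polynomials give $\eta(t)\le2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^m$.

\begin{theorem}\label{thm:sqrt}
Let $A$ be positive definite, let $f$ be as in~\eqref{eq:stj}, and use HSS starting blocks. With $\eta:=\sup_{t\in\operatorname{supp}\mu}\eta(t)$,
\[
\|f(A)-F_A(f)\|_2\le\int_0^\infty\frac{4\sqrt L\,\eta(t)+24L\,\eta(t)^2}{\lambda_{\min}+t}\,d\mu(t)\le\big(4\sqrt L\,\eta+24L\eta^2\big)\|f(A)\|_2 .
\]
\end{theorem}

\begin{proof}
By linearity it suffices to treat $f(x)=(x+t)^{-1}$, so that $\eta=\eta(t)$. Set $H=A+tI$, $H_\ell=A_\ell+tI$, and $\lambda=\lambda_{\min}+t$. All eigenvalues of $H$ and $H_\ell$ are at least $\lambda$.

\emph{Step 1: factorizations.} Put $\K_0=\{0\}$ and $\K_{L+1}=\R^n$. Regrouping~\eqref{eq:F} gives
\begin{equation}\label{eq:regroup}
F_A(f)=\sum_{\ell=0}^L\big(f(A_\ell|\K_{\ell+1})-f(A_\ell|\K_\ell)\big).
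\end{equation}
Note that $f(A_\ell|\K)=VV^T$ for any $H_\ell$-orthonormal basis $V$ of $\K$, and that the $\K_\ell$ are nested by~\eqref{eq:nested}. Let $Y_\ell$ be any $H_\ell$-orthonormal basis of the $H_\ell$-orthogonal complement of $\K_\ell$ in $\K_{\ell+1}$. Define $X_\ell$ in the same way with $H$ in place of $H_\ell$, and take $Y_0=X_0$. With $X=[X_0,\dots,X_L]$ and $Y=[Y_0,\dots,Y_L]$ we obtain
\begin{equation}\label{eq:fact}
f(A)=XX^T,\qquad F_A(f)=YY^T .
\end{equation}
We will choose the $Y_\ell$ so that
\begin{equation}\label{eq:close}
\|X_\ell-Y_\ell\|_2\le\lambda^{-1/2}\vartheta,\qquad\vartheta:=\min\{4\eta,\,2\eta+4\eta^2\}.
\end{equation}
Since the differences are placed side by side, this gives $\|X-Y\|_2\le\sqrt L\,\lambda^{-1/2}\vartheta$. As $\|X\|_2=\lambda^{-1/2}$, the theorem then follows from
\[
\lambda\,\|XX^T-YY^T\|_2\le2\sqrt L\,\vartheta+L\vartheta^2\le4\sqrt L\,\eta+24L\eta^2 .
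\]
For $\eta>1/2$, the bound~\eqref{eq:close} holds because $\|X_\ell\|_2,\|Y_\ell\|_2\le\lambda^{-1/2}$. From now on let $\eta\le1/2$, set $\gamma=\sqrt{1-\eta^2}$, and fix $\ell\ge1$.

\emph{Step 2: comparison of $H^{-1}$ and $H_\ell^{-1}$ on $\K_\ell^\perp$.} Let $r$ attain $\eta$ and let $s=1-(x+t)r\in\Pi_m/q$. Write $|c|^2=c^TH^{-1}c$ and $|c|_\ell^2=c^TH_\ell^{-1}c$. For $c\perp\K_\ell$, Lemma~\ref{lem:inv}(i) gives $r(A)c=r(A_\ell)c$ and $\tilde c:=s(A)c=s(A_\ell)c$. The identities $f=r+fs$ and $f(1-s^2)=r(1+s)$ then imply
\begin{equation}\label{eq:two}
(H^{-1}-H_\ell^{-1})c=H^{-1}\tilde c-H_\ell^{-1}\tilde c,\qquad|c|^2-|\tilde c|^2=|c|_\ell^2-|\tilde c|_\ell^2 .
\end{equation}
Clearly $|\tilde c|\le\eta|c|$. We claim that also $|\tilde c|_\ell\le\eta|c|_\ell$, even though $s$ need not be small on $\sigma(A_\ell)$.

Both $A_\ell$ and $\K_\ell$ are direct sums over the nodes on level $\ell$, so we may assume that $c$ is supported on one such node $\tau$. Then so is $\tilde c$. The Schur complement inequality $H(\tau,\tau)^{-1}\preceq H^{-1}(\tau,\tau)$ shows that $|\tilde c|_\ell\le|\tilde c|$. Hence
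\[
(1-\eta^2)|\tilde c|_\ell^2\le(1-\eta^2)|\tilde c|^2\le\eta^2\big(|c|^2-|\tilde c|^2\big)=\eta^2\big(|c|_\ell^2-|\tilde c|_\ell^2\big),
\]
which proves the claim. Inserting both estimates into~\eqref{eq:two}, we get for all $c\perp\K_\ell$
\begin{equation}\label{eq:comp}
\gamma|c|\le|c|_\ell\le\gamma^{-1}|c|,\qquad\|(H^{-1}-H_\ell^{-1})c\|_2\le\lambda^{-1/2}\eta(1+\gamma^{-1})|c| .
\end{equation}

\emph{Step 3: choice of $Y_\ell$.} Let $C$ be a basis of $\K_\ell^\perp$ with $C^TH^{-1}C=I$. Since the columns of $HX_\ell$ are orthogonal to $\K_\ell$, we have $X_\ell=H^{-1}C\Xi$, where $\Xi=C^TX_\ell$ has orthonormal columns. By~\eqref{eq:comp}, the matrices
\[
S=(C^TH_\ell^{-1}C)^{1/2},\qquad T=(\Xi^TS^{-2}\Xi)^{1/2}
\]
have their eigenvalues in $[\gamma,\gamma^{-1}]$. Set $\widetilde Y=H_\ell^{-1}CS^{-2}\Xi$. Its columns are $H_\ell$-orthogonal to $\K_\ell$, and they lie in $\K_{\ell+1}$ because $C^T(\widetilde Y-X_\ell)=0$. Moreover $\widetilde Y^TH_\ell\widetilde Y=T^2$. Thus $Y_\ell=\widetilde YT^{-1}$ is an admissible choice, and
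\[
X_\ell-Y_\ell=(H^{-1}-H_\ell^{-1})C\Xi+H_\ell^{-1}CS^{-1}(S-S^{-1})\Xi+Y_\ell(T-I).
\]
The matrices $H_\ell^{-1}CS^{-1}$ and $Y_\ell$ are $H_\ell$-orthonormal, so their norms are at most $\lambda^{-1/2}$. Using~\eqref{eq:comp}, $\gamma\ge1-\eta^2$, and $\gamma^{-1}\le1+\eta^2$, we conclude that
\[
\lambda^{1/2}\|X_\ell-Y_\ell\|_2\le\eta(1+\gamma^{-1})+(\gamma^{-1}-\gamma)+(\gamma^{-1}-1)\le2\eta+4\eta^2=\vartheta .\qedhere
\]
\end{proof}

Integrating~\eqref{eq:old} over $t$ gives the relative error $4L\eta_\E$, where $\eta_\E\ge\eta$ is defined with $\E$ in place of $\sigma(A)$. To first order in $\eta$, Theorem~\ref{thm:sqrt} replaces $L$ by $\sqrt L$ and the interval by the spectrum. For poles tuned to a particular $f$, the bound~\eqref{eq:2L} can still be the smaller one.

\section{Lower bounds for the dependence on the depth}\label{sec:lower}

\subsection{Optimality of the constant $2L+2$}

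\begin{theorem}\label{thm:low1}
Let $L,m\ge1$, a nondegenerate interval $\E$, and $q$ be given. There is a symmetric matrix $A$ with $\sigma(A)\subset\E$ and HSS starting blocks with $k=1$ such that
\[
\sup\big\{\|f(A)-F_A(f)\|_2:\ f\text{ a polynomial},\ \|f\|_\E\le1\big\}=2L+2 .
\]
Hence the constant in~\eqref{eq:2L} cannot be lowered, even for analytic $f$.
\end{theorem}

\begin{proof}
Let $M_0$ be diagonal with $m+1$ distinct eigenvalues in the interior of $\E$, and let $u_0$ have no zero entry. For small parameters $c_j,\zeta_j>0$ define
\[
M_{j+1}=\begin{bmatrix}M_j&c_ju_ju_j^T\\c_ju_ju_j^T&M_j\end{bmatrix},\qquad
u_{j+1}=\frac1{\sqrt2}\begin{bmatrix}(1+\zeta_j)u_j\\(1-\zeta_j)u_j\end{bmatrix}.
\]
We take $A=M_L$, with generator $u_j$ for the nodes on level $L-j$. An orthogonal transformation turns $M_{j+1}$ into $\blkdiag(M_j^+,M_j^-)$, where $M_j^\pm=M_j\pm c_ju_ju_j^T$, and $u_{j+1}$ into $(u_j,\zeta_ju_j)$. By Lemma~\ref{lem:inv}(ii), $\mathcal W_j:=\RK(M_j,u_j)=\RK(M_j^\pm,u_j)$, and by induction $\dim\mathcal W_j=m$.

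For $j<L$, let $X_j$ and $Y_j^\pm$ be the sets of Ritz values of $M_j$ and $M_j^\pm$ on $\mathcal W_j$. Let $\mathcal C$ be the smallest $M_{L-1}$-invariant subspace containing $u_{L-1}$, and let $X_L$ be the spectrum of $A$ on its invariant subspace $\mathcal C\oplus\mathcal C$. We will choose the parameters so that
\[
X=X_0\cup\dots\cup X_L\qquad\text{and}\qquad Y=\sigma(M_0)\cup\bigcup_{j<L}(Y_j^+\cup Y_j^-)
\]
are disjoint. Then there is a continuous $f$ with $|f|\le1$, $f=1$ on $X$, and $f=-1$ on $Y$. A unit vector $v\in\K_1$ lies in $\mathcal C\oplus\mathcal C$ and in every $\K_\ell$. On $\K_\ell$, the Ritz values of $A_\ell$ form the set $X_{L-\ell}$ and those of $A_{\ell-1}$ the set $Y_{L-\ell}^+\cup Y_{L-\ell}^-$. So $v^Tf(A)v=1$, while~\eqref{eq:F} gives $v^TF_A(f)v=-(2L+1)$. The Weierstrass theorem and~\eqref{eq:2L} then prove the statement.

\emph{Ritz values.} The Ritz values of $M$ on an $m$-dimensional space $\RK(M,u)$ are the eigenvalues of the definite pencil $(\int xp^2\,d\nu,\int p^2\,d\nu)$ on $\Pi_{m-1}$, where $\nu$ is the spectral measure of $M$ for the vector $q(M)^{-1}u$. They are the zeros of the $m$th orthogonal polynomial of $\nu$, and thus simple. No Ritz vector is orthogonal to $u$, since $r(M)u=r(M|\RK(M,u))u$ for $r\in\Pi_{m-1}/q$ by~\cite[Lemma 3.2]{BCKS}. For $(M_0,u_0)$, the $m$ zeros strictly separate the $m+1$ atoms of $\nu$. We can therefore fix disjoint open sets $O_1\supset X_0$ and $O_2\supset\sigma(M_0)$ in $\E$. The parameters are chosen in the order $c_0,\zeta_0,c_1,\dots,c_{L-1}$, so small that $X_j,Y_j^\pm\subset O_1$ for $j<L$ and $\sigma(M_j)\subset O_2$ for $j\le L$.

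\emph{Choice of $c=c_j$.} If $(x_i,z_i)$ are the normalized Ritz pairs of $M_j$, the elements of $Y_j^\pm$ are
\begin{equation}\label{eq:move}
y_i^\pm=x_i\pm c\,(u_j^Tz_i)^2+O(c^2),\qquad u_j^Tz_i\ne0 .
\end{equation}
For small $c>0$ they avoid the finite set $X_0\cup\dots\cup X_j$. Let $\nu^\pm$ be the measures of $(M_j^\pm,u_j)$, and let $p_i$ be the eigenvector of the $\nu^+$ pencil for $y_i^+$. The two pencils depend smoothly on $c$ and agree at $c=0$. So $p_i$ is within $O(c)$ of the eigenvector of the $\nu^-$ pencil for $y_i^-$, and its Rayleigh quotient in that pencil is $y_i^-+O(c^2)$. By~\eqref{eq:move}, for small $c$,
\begin{equation}\label{eq:neg}
\int(x-y_i^+)\,p_i^2\,d\nu^-<0,\qquad i=1,\dots,m .
\end{equation}

\emph{Choice of $\zeta_j$ for $j<L-1$.} The measure of $(M_{j+1},u_{j+1})$ is $\nu^++\zeta_j^2\nu^-$. At $\zeta_j=0$ its Ritz values are the $y_i^+$, and their derivatives with respect to $\zeta_j^2$ are positive multiples of the integrals~\eqref{eq:neg}. For small $\zeta_j>0$, the set $X_{j+1}$ therefore avoids the finite sets $Y_0^\pm,\dots,Y_j^\pm$.

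It remains to separate $X_L\subset O_2$ from $\sigma(M_0)$. The set $X_L$ consists of the eigenvalues of $M_{L-1}^\pm$ on $\mathcal C$. Since $u_{L-1}$ is cyclic in $\mathcal C$, they also have expansions of the form~\eqref{eq:move}, and so they avoid $\sigma(M_0)$ for small $c_{L-1}>0$.
\end{proof}

\begin{remark}\label{rmk:nec}
In this example, take a polynomial $f$ that vanishes on $\sigma(A)\cup\sigma(M_0)$ and has the above values $\pm1$ at the Ritz values. The error is then at least $2L$. Thus no multiple of $\min_r\|f-r\|_{\sigma(A)}$ bounds the error for all analytic $f$.
\end{remark}

\subsection{Optimality of Theorem~\ref{thm:sqrt}}

Let $\rho=(3+\sqrt5)/2$ and $\bar\eta=2\rho^{-m}$. If $q=1$ and $\sigma(A)\subset[1,5]$, then $\eta\le\bar\eta$ and $\|A^{-1}\|_2\le1$. For $f(x)=1/x$, Theorem~\ref{thm:sqrt} then bounds the error by $4\sqrt L\,\bar\eta+24L\bar\eta^2$.

\begin{theorem}\label{thm:low2}
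Let $q=1$ and $f(x)=1/x$. For all $L,m\ge1$ there is a symmetric matrix $A$ with $\sigma(A)\subset[1,5]$ and HSS starting blocks with $k=2L$ such that
\[
\|f(A)-F_A(f)\|_2\ge\tfrac1{720}\big(\sqrt L\,\bar\eta+L\bar\eta^2\big).
\]
\end{theorem}

\begin{proof}
Let $\R^N$ have the orthonormal basis consisting of $v$ and $e_{j,i}$, $1\le j\le L$, $1\le i\le m+1$. In this basis let $M_0=\blkdiag(3,T,\dots,T)$, where $T=\operatorname{tridiag}(-1,3,-1)$ has order $m+1$. For $1\le\ell\le L$ set
\[
M_\ell=M_0-\tfrac12(ve_{\ell,1}^T+e_{\ell,1}v^T),\qquad
\mathcal V_\ell=\operatorname{span}\{v,\ e_{j,1}\ (j\le L),\ e_{j,2}\ (j<\ell)\}.
\]
Let $P_\ell$ be the orthogonal projector in $\R^{2^L}$ onto the vectors that are constant on each of $2^\ell$ consecutive blocks of equal size. Define
\begin{equation}\label{eq:haar}
A=I\otimes M_L+\sum_{\ell=1}^L(2P_{\ell-1}-P_\ell)\otimes(M_{\ell-1}-M_\ell),
\end{equation}
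with leaves of size $N$. The matrix $2P_{\ell-1}-P_\ell$ is constant on the blocks that couple siblings on level $\ell$, and zero elsewhere. Hence the spaces $\mathbf 1_\tau\otimes\mathcal V_\ell$, where $\mathbf 1_\tau$ is the vector of ones indexed by the leaves below $\tau$, define HSS starting blocks with $k=2L$.

On $\ran P_0\otimes\R^N$ the matrix $A$ acts as $M_0$, and on $\ran(P_\ell-P_{\ell-1})\otimes\R^N$ as $I\otimes(2M_\ell-M_{\ell-1})$. Gershgorin's theorem gives $\sigma(A)\subset[1,5]$.

On $\ran P_\ell\otimes\R^N$ the matrix $A_\ell$ acts as $I\otimes M_\ell$. So $\K_\ell=\ran P_\ell\otimes\mathcal W_\ell$, where $\mathcal W_\ell=\RK(M_\ell,\mathcal V_\ell)=\RK(M_0,\mathcal V_\ell)$ is spanned by all basis vectors except the $e_{j,m+1}$ with $j\ge\ell$. The space $\ran P_0\otimes\R^N$ is invariant under all terms in~\eqref{eq:regroup}. As in~\eqref{eq:fact}, the restriction of $F_A(f)-f(A)$ to this space is
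\[
\Delta=\sum_{\ell=1}^L(y_\ell y_\ell^T-x_\ell x_\ell^T),\qquad
y_\ell=\frac{M_\ell^{-1}e_{\ell,m+1}}{(e_{\ell,m+1}^TM_\ell^{-1}e_{\ell,m+1})^{1/2}},
\]
where $x_\ell$ is defined like $y_\ell$ with $M_0$ in place of $M_\ell$. We have $x_\ell\perp v$ and $y_\ell=a_0v+\sum_ia_ie_{\ell,i}$, with coefficients independent of $\ell$ and $a_{m+1}^2=e_{\ell,m+1}^TM_\ell^{-1}e_{\ell,m+1}\ge1/3$. The linear system for $y_\ell$ gives
\[
a_1=6a_0,\qquad a_2=3a_1-a_0/2,\qquad a_{i+1}=3a_i-a_{i-1}\quad(2\le i\le m).
\]
Hence $a_{m+1}=a_0(6s_{m+1}-s_m/2)$ with $s_i=(\rho^i-\rho^{-i})/\sqrt5$, and so $a_0/a_{m+1}\ge\sqrt5/(6\rho^{m+1})\ge\bar\eta/15$.

The vector $\Delta v=a_0\sum_\ell y_\ell$ has $L$ components equal to $a_0a_{m+1}$ and one equal to $La_0^2$. Therefore $\|\Delta\|_2\ge\max\{\sqrt L\,\bar\eta/45,\ L\bar\eta^2/675\}$, which implies the claim.
\end{proof}

\begin{remark}
Theorem~\ref{thm:sqrt} fails for arbitrary starting blocks. In~\eqref{eq:haar}, use the sequence $M_0,M_1,M_0,M_1,\dots$, with $\mathcal V_\ell=\mathcal V_1$ for odd $\ell$ and $\mathcal V_\ell=\R^N$ for even $\ell$. The updates with even $\ell$ are exact. Thus $\Delta=\lceil L/2\rceil(y_1y_1^T-x_1x_1^T)$, which has norm at least $L\bar\eta/90$.
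\end{remark}

\section{Conclusions}

For symmetric matrices, the worst-case error of the D\&C method relative to best approximation on an interval is exactly $2L+2$. With HSS starting blocks and smooth $f$, the error is controlled by approximation problems on the eigenvalues of $A$, although the method works with submatrices that have other spectra. For the same starting blocks and Stieltjes functions of positive definite matrices, the first-order errors of the levels accumulate only like $\sqrt L$. We have not shown that the factors $k$, $\kappa^2$, and $d^{-2}$ in Theorem~\ref{thm:main} and its corollaries are optimal, nor the exponent in Corollary~\ref{cor:sign}. We also do not know whether Theorem~\ref{thm:sqrt} has an analogue for the exponential.

\end{document}
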